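# Exact trajectory splicing for countable Markov chains: stacks, crossings, and the birthday bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast $R$ processors can generate one exact $T$-step trajectory of a Markov chain on a countable space, when the chain is available only through a simulator and only simulator calls are counted. We give one algorithm that, for every chain and with high probability, needs $(1+\eta)T/R+O_\eta(\Gamma\log^5T)$ rounds. The overhead $\Gamma$ is governed by the time independent paths take to cross. The algorithm uses no metastable sets, quasistationary samples or decorrelation times. For chains on $n$ states whose transition probabilities are all of order $1/n$, a variant that is told these parameters has overhead $1+\sqrt{n/R}$, up to logarithms. We prove that, up to logarithms, no algorithm that is exact for every chain does better than this or than serial simulation. For such chains, linear speedup begins at $T\approx\sqrt{nR}$ when $R\ll n$, while almost every step still visits a new state.

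## 1. Introduction

A simulated trajectory is a sequential object: each step needs the one before it. This limits the time scales accessible to molecular dynamics and to stochastic reaction networks, however many processors are available. Parallel replica dynamics (ParRep) [16, 8, 17] avoids the limit inside a metastable set by using independent samples of the quasistationary distribution (QSD). Parallel trajectory splicing (ParSplice) [13] goes further. It computes trajectory fragments speculatively in many sets, stores them, and splices them when they are needed.

Aristoff [1] introduced a framework of trajectory fragments that shows when such algorithms are consistent, including on asynchronous machines. It does not say where speculative fragments should be computed, or how many will be wasted. In practice they are placed by forecasting the trajectory with a fitted model [13, 5], and efficiency is reported to be highest when states are revisited many times [14]. This leaves open when linear speedup is possible, and what one must know about the process to obtain it.

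This article has three goals. First, we construct an exact splicing algorithm that knows nothing about the chain and runs, with high probability, in
$$(1+\eta)\,T/R+O_\eta(\Gamma\log^5T)$$
rounds (Theorem 7.1). If the trajectory visits $k$ regions, in each of which two independent paths of length $t$ are likely to cross, then $\Gamma=O(kt)$. The regions need not be known, and the number of transitions between them does not enter. For a long-lived region of $n$ states that mixes in time $\tau$, the relevant time is $O(\tau\sqrt n)$. Second, when such regions and their parameters are given, we reduce $\sqrt n$ to $\lceil\sqrt{n/R}\,\rceil$ (Theorem 7.2). Third, we prove lower bounds for all exact algorithms (Theorem 4.1). The term $T/R$ is necessary for every chain, and $\min\{T,\sqrt{n/R}\}$ is necessary in order when all transition probabilities are $O(1/n)$.

A consequence is that linear speedup requires neither frequent revisits nor a model of where the trajectory will go. A trajectory that crosses a stored path may follow it without bias. Speculative work can therefore be almost entirely used even when each particular state is unlikely to be visited.

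Stitching short random walks is well studied in distributed computing [3, 7, 6]. Those algorithms start walks from every vertex of a known graph, so their work is at least its size. Birthday collisions give approximate local access to walks on regular expanders [2], and underlie parallel collision search [15]. Neal [10] parallelizes in time when a coalescing coupling is supplied. We know of no earlier bound of the above form for a black-box chain. Our tools are the stacks of Diaconis and Fulton [4], Wilson's cycle popping [18], an intersection inequality of Lyons, Peres and Schramm [9], and Nummelin splitting [11].

The results have three limitations. The state space is countable, so diffusions and piecewise deterministic processes are covered only through the ParSplice reduction to discrete states, with its QSD error. We do not count communication or look-ups of stored fragments. Finally, $\Gamma$ can be of order $T$, and then we claim no speedup.

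Section 2 fixes notation and Section 3 defines $\Gamma$. Section 4 gives the computing model and the lower bounds. Section 5 introduces a general splicing step, whose cost is studied in Section 6. The main algorithms are in Section 7, and the proofs are collected in Section 8.

## 2. Notation

Throughout, $(X_t)_{t\ge0}$ is a Markov chain with kernel $P$ on a countable set $V$, $|V|\ge2$, started at $x_0$. We fix integers $T\ge2$ and $1\le R\le T$, and $\eta\in(0,1/4]$. A *configuration* is a finitely supported function $H:V\to\{0,1,\dots\}$. Its total mass is $|H|$, and $\delta_x$ is the unit mass at $x$. The symbols $\le$, $\vee$, $\wedge$ and $(\cdot)_+$ act pointwise.

Constants $C,c>0$ may depend on $\eta$, and on a parameter $\alpha$ where it appears, but on nothing else. We set
$$L=\lceil C_0\log T\rceil,\qquad m=\lceil100/\eta\rceil RL^2,\qquad I=4T+L+m .$$
A quantity is *negligible* if it is at most $C(TL)^Ce^{-cL}$, with $C,c$ independent of $C_0$. An event holds *with high probability* (whp) if its complement has negligible probability. An intersection of polynomially many such events holds whp. At the end we take $C_0$ so large that the total failure probability is at most $1/T$.

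## 3. Metastability

ParRep regards two points as equivalent when trajectories from them relax to the same QSD. We ask only that the trajectories cross, possibly at different times.

**Definition 3.1.** Let $\ell\ge2$ be even. An *$\ell$-leg* from $x$ is a trajectory from $x$ that halts with probability $1/\ell$ before each step. Two paths *cross* if they have a state in common. Let $\chi_\ell(x,z)$ be the probability that independent $\ell$-legs from $x$ and $z$ cross. Let $K_\ell$ be the largest size of a subset of $\{X_0,\dots,X_T\}$ in which every two distinct states have $\chi_\ell<\eta$. Define
$$\Gamma=\min_{\ell\in\{2,4,8,\dots\}}\ell K_\ell .$$

Thus $K_\ell$ counts the regions visited, as seen at time scale $\ell$. The next definition describes a group of states that mixes before it is left. The measure $\rho$ plays the role of the QSD, but it will never be sampled.

**Definition 3.2.** A set $U\subseteq V$ is an *$(n,\tau,\alpha,w)$-superbasin*, for positive integers $n,\tau,w$ and $\alpha\in(0,1]$, if some probability $\rho$ supported on at most $n$ states satisfies
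$$P^\tau(x,\cdot)\ge\alpha\rho\quad\text{for all }x\in U,\qquad \mathbb P_\rho(X_t\in U\text{ for }0\le t\le\tau w)\ge\tfrac34 .$$

**Proposition 3.3.** Always $\Gamma\le2|\{X_0,\dots,X_T\}|$. Suppose $V$ is partitioned into sets, of which $X_0,\dots,X_T$ visit $k$.

(i) If independent $t$-step trajectories ($t\ge1$) from any two states in the same set cross with probability at least $1/2$, then $\Gamma\le8kt$.

(ii) If every set is an $(n,\tau,\alpha,\lceil\sqrt n\,\rceil)$-superbasin and $\eta\le\alpha^8/4000$, then $\Gamma\le8k\tau\lceil\sqrt n\,\rceil$.

For $k=1$, part (i) bounds $\Gamma$ in terms of the intersection time studied in [12].

## 4. Parallel trajectory splicing

A *query* at $x$ returns an independent sample of $P(x,\cdot)$. In one *round* an algorithm makes at most $R$ queries, each at $x_0$ or at a state returned in an earlier round. It may store and compare states and flip coins at no cost. We write $W$ for the number of rounds.

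An algorithm is *exact* if, for every kernel $P$ on $V$, it halts almost surely and outputs a path with the law of $(X_0,\dots,X_T)$. It may be tuned to be fast on particular chains, but it must be correct on all of them.

In ParSplice with exact QSD sampling, $V$ is the collection of metastable sets and a query computes one fragment. For a reaction network, $P$ is the jump chain. A query may also return data such as a holding time or a path integral. Our algorithms can store these with each step, and then reproduce their joint law as well.

**Theorem 4.1 (Limits of exact algorithms).** Consider any exact algorithm.

(i) For every $P$, almost surely, each transition $(x,y)$ occurs in the output no more often than a query at $x$ returned $y$. In particular $W\ge T/R$.

(ii) If $P(x,y)\le1/n$ for all $x,y$, then $\mathbb P(W\le w)\le14Rw^2/n$ for every integer $1\le w<T$.

Part (i) says that every exact algorithm works by splicing. Part (ii) says that it must wait for a collision.

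## 5. Stacks of fragments

Fix an even $\ell$ with $2\le\ell\le4(T+1)$. At each $x\in V$ place an infinite stack of independent *cards*. A card at $x$ is a *stop* with probability $1/\ell$, and an *arrow* to $y$ with probability $(1-1/\ell)P(x,y)$. An arrow costs one query the first time it is needed, and is then stored.

A *token* at $x$ reads the top unread card there. It follows an arrow and halts at a stop. To *run* a configuration $H$, put $H(x)$ tokens at each $x$ and move them until all have halted. Let $\mathcal C(H)$ be the set of cards read, and $\Phi(H)$ the configuration of halted tokens.

**Lemma 5.1 (Abelian property [4]).** Almost surely, $\mathcal C(H)$ and $\Phi(H)$ do not depend on the order of the moves, and both are nondecreasing in $H$.

We will often use the following consequence of independence. Suppose top cards are read one at a time, finitely many in all, with each decision based on cards already read and on independent randomness. Then the remaining stacks are *fresh*: they have the original law and are independent of what was read. If $\Phi'$ refers to the stacks that remain after running $H$, then
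$$\Phi(H+G)=\Phi(H)+\Phi'(G).\tag{1}$$

The *main trajectory* is defined as follows. Put $Y_0=x_0$. Run one token from $Y_i$ on the cards left by the earlier tokens, and let $Y_{i+1}$ be its halting state. The concatenation of these legs is a trajectory of the chain. Write $t_i$ for the number of steps in the first $i$ legs, and $J_i=\sum_{j<i}\delta_{Y_j}$. Then
$$J_{i+1}=\delta_{x_0}+\Phi(J_i).\tag{2}$$
If $J_i\le H$, then the cards $\mathcal C(H)$ determine the first $i$ legs. So we look for a configuration that can be run in parallel and dominates $J_i$ for a large $i$.

Speculative tokens will start at *seeds*. A *seed rule* gives sets $S_0\subseteq S_1\subseteq\cdots$, where $S_i\subseteq\{Y_0,\dots,Y_i\}$ is a function of $Y_0,\dots,Y_i$ and of randomness independent of the stacks. For an integer $s$ with $m\le s\le Cm$, put $B_S=s\sum_{z\in S}\delta_z$.

> **Algorithm 1: A general splicing step.** Start with $i=0$ and repeat the following *epoch*.
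>
> 1. Set $H=J_i$, so that only the cards $\mathcal C(J_i)$ count as read.
> 2. Repeat $L$ times: replace $H$ by $H+B_{S_i}$, and then replace $H$ by $H\vee(\delta_{x_0}+\Phi(H))$. After each replacement, run the added tokens. Call the result $H^{(i)}$.
> 3. Let $i'$ be the largest $j\le i+m$ with $J_j\le H^{(i)}$. Append legs $i,\dots,i'-1$ to the trajectory, compute $S_{i'}$, and set $i=i'$.

By (2), $i'>i$. The trajectory produced is the main trajectory, whatever the seeds are. The seeds affect only the speed, through the condition below.

Call a random configuration $G$ *sequential* if its tokens are launched and run one after another on fresh stacks. Whether and where to launch the next token may depend on the cards read by the preceding ones, and on independent randomness.

**Assumption 5.2.** There are a constant $c\in(0,1)$, a negligible $\varepsilon$, and sets $A(S)\subseteq V$ with the following property. Whenever $|S|\le I+1$ and $G$ is sequential, supported in $A(S)$, and has $|G|\le m$,
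$$\mathbb E\,\big|(\Phi(G)-\Phi(B_S))_+\big|\le(1-c)\,\mathbb E|G|+\varepsilon .$$
Here $G$ and $B_S$ are run separately, each from the top of the same stacks.

**Theorem 5.3.** Let Assumption 5.2 hold. For $i\le I$, let $j(i)$ be the minimum of $i+m$ and the first $j\ge i$ with $Y_j\notin A(S_i)$. Then $J_{j(i)}\le H^{(i)}$ whp.

So an epoch advances $m$ legs unless the trajectory leaves the reach of the seeds.

## 6. Synchronous and asynchronous computing

The tokens added in one replacement are run in *waves*. In a wave every active token reads one card, with tokens at the same state taking consecutive cards in a fixed order. A wave that needs $q$ new queries takes at most $q/R+1$ rounds. Call an index $j$ *unserved* if $Y_j\notin A(S_j)$.

**Proposition 6.1.** Let Assumption 5.2 hold. Whp the following is true for all $T'\le T$ and $\kappa\ge1$. Suppose Algorithm 1 is stopped after an epoch that began at an index $i_*$ with $t_{i_*}\le T'$ and $|S_{i_*}|\le\kappa$. Let $u$ be the number of unserved $j\le i_*$. Then $i_*\ell\le8T'+\ell L$. The number of rounds, plus an allowance of $\ell L$ per epoch, is at most
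$$(1+\eta/4)\,T'/R+C\ell L^2(\kappa L^2+u).$$

The leading constant is close to one because $H^{(i)}$ increases with $i$. Every card computed in any epoch has either been spliced or belongs to the speculation of the last epoch.

A card's place in its stack is fixed when its query is issued, as in the labeling of ParSplice fragments examined in [1]. The output therefore does not depend on computing times, even when they are coupled to the paths. If every query takes at most one unit of wall-clock time, then waiting for each round to finish turns our bounds on $W$ into wall-clock bounds.

## 7. Splicing for Markov chains

### 7.1. Unknown metastable sets

We choose seeds by testing for crossings, and find the time scale by doubling.

> **Algorithm 2: Splicing without prior information.** For $h=1,2,\dots$ and, within each $h$, for $a=1,\dots,h$, run the following *phase*.
>
> 1. Put $\ell=2^a$, $\kappa=2^{h-a}$ and $s=m$. Run Algorithm 1 from the current end of the trajectory, with new stacks and no seeds.
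> 2. Use this seed rule. Each index $j$ is *tested* independently with probability $\theta=\eta/(100L)$. A test simulates $L$ independent legs from $Y_j$, without using the stacks. Compare the $l$th of them with the $l$th test leg of each current seed, for $l=1,\dots,L$. If every seed gives fewer than $3\eta L/4$ crossings, then $Y_j$ becomes a seed.
> 3. End the phase at the first $j$ with $|S_j|>\kappa$, keeping the trajectory up to $Y_j$.
>
> Stop as soon as $T$ steps have been kept, and output the first $T$.

The test legs needed at the end of an epoch are simulated together, in waves.

**Theorem 7.1.** Algorithm 2 is exact. For every $P$, with probability at least $1-1/T$,
$$W\le(1+\eta)\frac TR+C\,\Gamma\log^5T,$$
where $\Gamma$ is evaluated on the output and $C$ depends only on $\eta$.

### 7.2. Known metastable sets

Suppose that, as in ParRep, we can tell which set of a given partition a state belongs to.

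**Theorem 7.2.** Given a partition of $V$ and parameters $n,\tau,\alpha$, put $w=\lceil\sqrt{n/R}\,\rceil$. There is an exact algorithm with the following property. If every set is an $(n,\tau,\alpha,w)$-superbasin, then with probability at least $1-1/T$,
$$W\le(1+\eta)\frac TR+C\,k\,\tau\Big\lceil\sqrt{n/R}\,\Big\rceil\log^4T .$$
Here $k$ is the number of distinct sets visited by the output, and $C$ depends only on $\eta$ and $\alpha$.

**Corollary 7.3 (The birthday bound).** Let $|V|=n$ and $\alpha/n\le P(x,y)\le1/(\alpha n)$ for all $x,y$. An exact algorithm that is told $n$ and $\alpha$ achieves
$$W\le(1+\eta)T/R+C\big\lceil\sqrt{n/R}\,\big\rceil\log^4T$$
with probability at least $1-1/T$. Every exact algorithm has, with probability at least $1/2$,
$$W\ge\max\Big\{T/R,\ \min\big\{T,\sqrt{\alpha n/(28R)}\big\}\Big\}.$$

For $2\le R\le n$, speedup close to $R$ thus begins at $T=\sqrt{nR}$, up to logarithms. The expected fraction of steps that revisit a state is at most $T/(\alpha n)$. At the threshold this is small when $R\ll n$.

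## 8. Proofs

### 8.1. The general splicing step

Lemma 5.1 is standard. We include the short argument.

*Proof of Lemma 5.1.* Every run ends almost surely, since each new card is a stop with probability $1/\ell$. Let $H\le H'$, and compare any run of $H$ with a completed run of $H'$. Suppose the first run reads a card that the second does not, and let this happen first at $v$. Until then it has used only arrows read by the second run. So its number of arrivals at $v$, counting initial tokens, is at most that of the second run. The latter equals the number of cards the second run reads at $v$. Each reading needs its own arrival, so this is a contradiction.

Taking $H=H'$ gives independence of the order. The claims about $\Phi$ follow because $\Phi(H)(v)$ counts the stops at $v$ in $\mathcal C(H)$. ∎

*Proof of Theorem 5.3.* Write $B=B_{S_i}$ and $J=J_{j(i)}$. Let $H_d$ be the configuration after $d$ repetitions of Step 2, so that $H_0=J_i$ and $H_L=H^{(i)}$. Put $G_d=(J-H_d)_+$. We show that $\mathbb E|G_d|$ contracts.

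Condition on the randomness of the seed rule and on the cards $\mathcal C(H_d)$. The remaining stacks are fresh. Let $\Phi'$ refer to them.

We claim that $G_d$ is sequential on these stacks. Consider $j=i,i+1,\dots$ in turn, and suppose $H_d\vee J_j$ has been run. By Lemma 5.1, the cards read so far determine $Y_0,\dots,Y_j$, and hence whether $j=j(i)$. If so, stop. If not, $H_d\vee J_{j+1}$ is either $H_d\vee J_j$ or has one more token, at $Y_j\in A(S_i)$. In the second case launch that token. The launched tokens add up to $G_d$, and there are at most $m$ of them. This proves the claim.

By (2), monotonicity and (1),
$$J\le\delta_{x_0}+\Phi(J)\le\delta_{x_0}+\Phi(H_d)+\Phi'(G_d).$$
On the other hand,
$$H_{d+1}\ge\delta_{x_0}+\Phi(H_d)+\Phi'(B).$$
Hence $G_{d+1}\le(\Phi'(G_d)-\Phi'(B))_+$. Assumption 5.2 gives $\mathbb E|G_{d+1}|\le(1-c)\mathbb E|G_d|+\varepsilon$. Therefore
$$\mathbb P(G_L\ne0)\le m(1-c)^L+\varepsilon/c,$$
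which is negligible. ∎

*Proof of Proposition 6.1.* The indices at which epochs begin depend on speculative cards. We therefore prove estimates for each fixed $i\le I$, whether or not an epoch begins there, and take a union bound.

*Legs.* A leg has at least $\ell/2$ steps with probability at least $1/2$. By Hoeffding's inequality, whp $t_i\ge i\ell/8$ for all $L\le i\le I$. In particular $t_I>T$. Thus $i_*\ell\le8T'+\ell L$ and $i_*+m\le I$.

*One epoch.* Fix $i$ and write $B=B_{S_i}$. Consider $\sigma(H)=|(\delta_{x_0}+\Phi(H)-H)_+|$, which equals $1$ at $H=J_i$. The first replacement in Step 2 increases $\sigma$ by at most $|B|$. The second adds exactly $\sigma(H)$ tokens. It does not increase $\sigma$, since the new configuration dominates the old $\delta_{x_0}+\Phi(H)$, and $\Phi$ gains mass $\sigma(H)$. So the number of tokens added in the epoch is at most
$$L(1+|B|+L|B|)\le q_i:=3L^2s\,(|S_i|\vee1).$$
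These tokens run on the fresh stacks left by $J_i$. By Chernoff's bound, whp they read at most $2\ell q_i$ cards in all. Whp none of them reads more than $\ell L$ cards, so the epoch has at most $2\ell L^2$ waves.

*Queries.* Both replacements are monotone in $H$ and $B$. Since $J_i$ and $B_{S_i}$ increase with $i$, so does $H^{(i)}$. Every card ever computed therefore lies in $\mathcal C(H^{(i_*)})$. The total number of queries is at most
$$t_{i_*}+2\ell q_{i_*}\le T'+C\ell\kappa RL^4 .$$

*Epochs.* Among the epochs before the last, at most $i_*/m$ advance by $m$ legs. Consider one that goes from $i$ to $i'<i+m$. By Theorem 5.3, $j(i)\le i'$, so some $j\in[i,i']$ has $Y_j\notin A(S_i)$. Either $S_{i'}\ne S_i$, which happens at most $\kappa$ times, or $j$ is unserved. Each $j$ lies in at most two of the intervals $[i,i']$. The number of epochs is thus at most
$$i_*/m+\kappa+2u+1\le 8T'/(\ell m)+\kappa+2u+2 .$$

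Each epoch contributes at most $3\ell L^2$ for its waves and its allowance. Add the number of queries divided by $R$, and use $24L^2/m\le\eta/(4R)$. ∎

### 8.2. Unknown metastable sets

Write $\mathrm{LE}(\gamma)$ for the chronological loop erasure of a path $\gamma$. We use the following result of Lyons, Peres and Schramm [9, Lemma 1.2 and Remark 1.3]. If $\gamma,\gamma'$ are independent $\ell$-legs of the same chain, from any two starting states, then
$$\mathbb P(\gamma'\text{ crosses }\mathrm{LE}(\gamma))\ge2^{-8}\,\mathbb P(\gamma'\text{ crosses }\gamma).\tag{3}$$

**Lemma 8.1.** $\mathbb P(\Phi(\delta_x)=\Phi(\delta_z))\ge2^{-8}\chi_\ell(x,z)$.

*Proof.* This is Wilson's argument [18]. Removing a cycle of top arrows does not change where a single token halts. Indeed, the token either never meets the cycle, or goes around it once on its first visit.

Run the token from $x$, with path $\gamma$. Remove the cards of its erased loops in the order of erasure. Each loop is a cycle of top arrows when it is removed. Afterwards, the top cards on $\mathrm{LE}(\gamma)$ lead to the stop that ended $\gamma$, and the stacks at all other states are fresh. A token from $z$ therefore follows an independent leg until it meets $\mathrm{LE}(\gamma)$. If it does, it halts at that same stop. Now apply (3). ∎

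**Lemma 8.2.** Assumption 5.2 holds with $s=m$, $\varepsilon=0$, $c=\eta/512$ and
$$A(S)=\{y:\chi_\ell(y,z)>\eta/2\text{ for some }z\in S\}.$$

*Proof.* For $y\in A(S)$ fix such a seed $z(y)$. Let $y_1,\dots,y_M$ be the starting states of the tokens of $G$. We exchange seed tokens for these one at a time. Put
$$B_j=B_S+\sum_{t\le j\wedge M}(\delta_{y_t}-\delta_{z(y_t)}).$$
This is a configuration because $M\le s$. Also $B_0=B_S$ and $B_m\ge G$.

Run the first $j-1$ tokens of $G$. This determines whether $M\ge j$, and if so it determines $y_j$. On that event
$$B_j=H+\delta_{y_j},\qquad B_{j-1}=H+\delta_{z(y_j)},$$
where $H$ is known and includes the tokens already run. Run the rest of $H$. The remaining stacks are fresh, so (1) and Lemma 8.1 give $\Phi(B_j)=\Phi(B_{j-1})$ with conditional probability at least $c$. Otherwise the two differ by the position of one token. Hence
$$\mathbb E|(\Phi(G)-\Phi(B_S))_+|\le\sum_{j=1}^m\mathbb E|(\Phi(B_j)-\Phi(B_{j-1}))_+|\le(1-c)\sum_{j=1}^m\mathbb P(M\ge j).$$
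The last sum is $\mathbb E|G|$. ∎

*Proof of Theorem 7.1.* Whether a phase ends at $j$ depends only on $Y_0,\dots,Y_j$ and the tests. Given the kept legs and their tests, the next kept leg is therefore a leg of the chain from the current state. So the output has the right law. Each epoch advances at least one leg and each phase keeps at least one, so the algorithm halts almost surely.

Consider a phase with $2^h\le4(T+1)$, conditionally on its starting state. Given the stacks, Hoeffding's inequality shows that whp every crossing frequency between tested indices up to $I$ differs from the corresponding $\chi_\ell$ by less than $\eta/4$. It follows that:

(a) any two seeds have $\chi_\ell<\eta$;

(b) if $j$ is tested and $Y_j\notin A(S_{j-1})$, then $Y_j$ becomes a seed.

Here $S_{-1}=\emptyset$. Call $j$ a *candidate* if $Y_j\notin A(S_{j-1})$. Every unserved index is a candidate. Successive candidates are tested independently with probability $\theta$, so whp no $\lceil L/\theta\rceil$ consecutive candidates up to $I$ are all untested. By (b), at most $\kappa$ candidates up to $i_*$ are tested. Hence $u\le C\kappa L^2$.

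Let $T'$ be the number of steps the phase contributes to the output. By Chernoff's bound, whp for all $j\le I$ at most $2\theta j+L$ indices up to $j$ are tested, and their legs use at most $2\ell L(2\theta j+L)$ queries. Take $j=i_*+m$ and use $i_*\ell\le8T'+\ell L$. The tests cost at most
$$\eta T'/3+C\ell RL^2$$
queries. Whp each test leg has at most $\ell L$ steps, so the test waves fit in the allowance of Proposition 6.1, with $\ell L$ more for the index $0$. By that proposition and Lemma 8.2, the phase takes at most
$$(1+\eta)T'/R+C\ell\kappa L^4=(1+\eta)T'/R+C2^hL^4\tag{4}$$
rounds. Whp this holds in all phases with $2^h\le4(T+1)$.

Let $\ell_*$ attain the minimum defining $\Gamma$, and let $h_*$ be the least $h$ with $2^h\ge\Gamma$. Then $\ell_*\le2^{h_*}<2\Gamma\le4(T+1)$. The phase with $h=h_*$ and $\ell=\ell_*$ has $\kappa\ge K_{\ell_*}$. By (a), it cannot acquire more than $\kappa$ seeds before time $T$. So the algorithm stops in that phase or earlier. Summing (4) over the phases,
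$$W\le(1+\eta)T/R+CL^4\sum_{h\le h_*}h2^h\le(1+\eta)T/R+C\Gamma L^5 .$$
Since $L=\lceil C_0\log T\rceil$, this is the stated bound. ∎

### 8.3. Superbasins

Put $\beta=3\alpha^2/32$. The next lemma is a form of Nummelin splitting [11].

**Lemma 8.3.** Let $U$ be an $(n,\tau,\alpha,w)$-superbasin and $N\ge n$ an integer. There are $3N$ *ports*, each attached to a state, such that a step of $P^\tau$ from any $x\in U$ can be generated as follows. With probability $3\alpha/4$, choose a uniform port and move to its state. Otherwise use a residual law.

Start the $P^\tau$ chain in $U$, and halt it at an independent time that allows $w+1$ steps with probability at least $1/2$. Then the expected number of these port steps among its first $w+1$ steps is at least $2\beta(w+1)$.

*Proof.* Since $\sum_v\lfloor4N\rho(v)\rfloor\ge4N-n\ge3N$, we can attach $3N$ ports with at most $4N\rho(v)$ at each $v$. The state of a uniform port has a law $\rho'\le\frac43\rho$. Thus $P^\tau(x,\cdot)\ge a\rho'$ with $a=3\alpha/4$.

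The first step is a port step with probability $a$. From $\rho'$, the chain stays in $U$ through time $\tau w$ with probability at least $2/3$. Without halting, the expected count is therefore at least $a+\frac23a^2w\ge\frac38\alpha^2(w+1)$. Halting costs at most a factor of two. ∎

*Proof of Proposition 3.3.* The first claim follows by taking $\ell=2$. In (i) and (ii) it suffices to find a suitable $\ell$ with $\chi_\ell\ge\eta$ within each set, since then $K_\ell\le k$.

For (i), take a power of two $\ell\in[4t,8t)$. Both legs last $t$ steps with probability at least $1/2$, independently of the paths. So $\chi_\ell\ge1/4$.

For (ii), put $w=\lceil\sqrt n\,\rceil$ and take a power of two $\ell\in[2\tau(w+1),4\tau(w+1))$. Observe two independent legs every $\tau$ steps, and apply Lemma 8.3 with $N=n$. Let $Z$ count the pairs of equal ports, one from the first $w+1$ observed steps of each leg. Put $\mu=(w+1)^2/(3n)\ge1/3$.

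Whether a leg has a $j$th port is independent of the value of that port, so $\mathbb EZ\ge(2\beta)^2\mu$. Extend both lists to $w+1$ independent uniform ports. The coincidences are then pairwise independent, so $\mathbb EZ^2\le\mu+\mu^2\le4\mu^2$. Hence
$$\chi_\ell\ge(\mathbb EZ)^2/\mathbb EZ^2\ge4\beta^4\ge\alpha^8/4000 .$$
Since $\ell\le8\tau w$, this proves (ii). ∎

At the scale $\sqrt{n/R}$ two given legs rarely cross, so Lemma 8.2 is too weak. The next lemma uses all the seed tokens at once.

**Lemma 8.4.** Suppose $V$ is partitioned into $(n,\tau,\alpha,w)$-superbasins, where $w=\lceil\sqrt{n/R}\,\rceil\le T$. Use stacks for $P^\tau$, with $\ell=2(w+1)$ and $s=\lceil16/\beta^2\rceil m$. Then Assumption 5.2 holds with $c=\beta/5$, where $A(S)$ is the union of the sets that meet $S$.

*Proof.* Call the cards of $\mathcal C(G)$ *red* and those of $\mathcal C(B_S)$ *blue*. A card may have both colors. Let $M=|G|$, let $r$ be the number of red cards, and let $O$ be the number of stops with both colors. The cards of each color form a top segment of each stack, so
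$$|(\Phi(G)-\Phi(B_S))_+|=M-O .$$
Whether a given card is red, and whether it is blue, does not depend on that card's content. Summing over cards,
$$\mathbb Er=\ell\,\mathbb EM,\qquad\mathbb E\,\#\{\text{cards with both colors}\}=\ell\,\mathbb EO.\tag{5}$$

*Step 1: a flow inequality.* Let $f(v)$ count the arrows into $v$ that are only red, and $g(v)$ those that are only blue. Every arrival at $v$ is followed by a reading at $v$. So the number of cards at $v$ that are only red equals
$$\big(G(v)+f(v)-B_S(v)-g(v)\big)_+\le G(v)+f(v)-f(v)\wedge g(v).$$
Summed over $v$, the left side is $\sum_vf(v)+M-O$. Therefore
$$O\ge\sum_vf(v)\wedge g(v).\tag{6}$$

*Step 2: blue ports.* Put $b=\lceil\beta\ell s/2\rceil$ and $N=n\vee b$. In each set $U$ that meets $S$, generate the arrows by Lemma 8.3, with separate ports for each set. Let $\mathcal P_U$ be the set of ports of $U$ that appear on blue cards.

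The $s$ tokens from a seed in $U$ follow independent legs. By Lemma 8.3 and Hoeffding's inequality, whp they make at least $b$ port steps from $U$. Each of the first $b$ ports is new with conditional probability at least $2/3$. Since $b\ge L$, the event
$$\mathcal E=\{|\mathcal P_U|\ge b/2\text{ for every }U\text{ that meets }S\}$$
holds whp.

Given any initial sequence of red cards, the expected number still to be read is at most $m\ell$. Hence
$$\mathbb E\binom r2\le m\ell\,\mathbb Er=m\ell^2\,\mathbb EM.\tag{7}$$
By the Cauchy–Schwarz inequality, $\varepsilon:=\mathbb E(r\,\mathbf 1_{\mathcal E^c})$ is negligible.

*Step 3: collisions.* Let $F_U$ count the port cards of $U$ that are only red. Each red token starts in a set that meets $S$. By Lemma 8.3 and (5),
$$\sum_U\mathbb EF_U\ge\beta\ell\,\mathbb EM-\ell\,\mathbb EO .$$
Let $Z$ count those of these cards whose port also appears on a blue card. The event that a given card is only red does not depend on its content. On that event, neither does $\mathcal P_U$. Therefore
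$$\mathbb EZ=\sum_U\frac{\mathbb E(F_U|\mathcal P_U|)}{3N}\ge\frac b{6N}\big(\beta\ell\,\mathbb EM-\ell\,\mathbb EO-\varepsilon\big).$$

Let $\Pi$ count the pairs of red cards with the same port. A new red card repeats the port of a given earlier one with conditional probability at most $1/(3N)$. By (7), $\mathbb E\Pi\le m\ell^2\,\mathbb EM/(3N)$.

At least $Z-2\Pi$ of the cards counted by $Z$ share their port with no other red card. For each of them, a blue card with the same port must be only blue. These pairs have distinct ports, and the two arrows in a pair have the same target. So (6) gives $O\ge Z-2\Pi$.

*Step 4: conclusion.* Put $\lambda=b\ell/(6N)$. The choice of $s$ gives $4m\ell/b\le\beta/2$, so $2\,\mathbb E\Pi\le\lambda\beta\,\mathbb EM/2$. Combining the estimates of Step 3,
$$(1+\lambda)\,\mathbb EO\ge\lambda\big(\beta\,\mathbb EM/2-\varepsilon\big).$$
If $N=b$, then $\lambda=\ell/6\ge2/3$. If $N=n$, then $\ell^2\ge4n/R$ gives $\lambda\ge\beta s/(3R)\ge1$. In both cases $\lambda/(1+\lambda)\ge2/5$, so $\mathbb EO\ge\beta\,\mathbb EM/5-\varepsilon$. ∎

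*Proof of Theorem 7.2.* If $w>T$, simulate serially. Otherwise apply Algorithm 1 to $P^\tau$ with the parameters of Lemma 8.4, until $T'=\lceil T/\tau\rceil$ steps are known. Let $Y_j$ become a seed when it is the first of $Y_0,Y_1,\dots$ in its set. A query of $P^\tau$ consists of $\tau$ consecutive queries of $P$, and we store the intermediate states on the card. The first $T$ steps of the resulting path have the right law for every $P$.

No index is unserved. Every epoch begins at a time $\tau t_i<T$, so it has at most $k$ seeds. By Lemma 8.4 and Proposition 6.1, whp
$$W\le\tau\big((1+\eta/4)\,T'/R+C\ell kL^4\big).$$
Since $\tau T'\le T+\tau$ and $\ell\le4w$, this is the stated bound. ∎

### 8.4. Lower bounds

A *transcript* lists the queries and answers of each round, together with the output. Its probability under $P$ is the product of $P(x,y)$ over its queries $x$ with answers $y$, times a factor that does not depend on $P$. For a path $\omega$ from $x_0$, write $P[\omega]$ for the product of its transition probabilities.

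*Proof of Theorem 4.1.* (i) Suppose a transcript of positive probability has $(x,y)$ as a query and answer $q$ times, and as an output transition $q'>q$ times. Multiply $P(x,y)$ by $\epsilon\in(0,1)$, and move the lost mass to another state. The transcript now has probability at least a constant times $\epsilon^q$. By exactness, its output has probability at most $\epsilon^{q'}$. This is impossible for small $\epsilon$. There are only countably many transcripts, so (i) follows.

(ii) Let $X$ be the output. For $0\le t\le w$, let $D_t$ be the event that $W\le w$, that $X_0,\dots,X_{t+1}$ are distinct, and that some query at a state other than $X_t$ returns $X_{t+1}$.

Suppose $W\le w$, the states $X_0,\dots,X_{w+1}$ are distinct, and no $D_t$ occurs. By (i), each $X_{t+1}$ is returned by some query, and all such queries are at $X_t$. For $t\ge1$, the state $X_t$ can be queried only after it has been returned. By induction, $X_{w+1}$ is not returned before round $w+1$, a contradiction. The probability of a repetition among $X_0,\dots,X_{w+1}$ is at most $\binom{w+2}2/n$. Hence
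$$\mathbb P(W\le w)\le\frac{3w^2}n+\sum_{t=0}^w\mathbb P(D_t).\tag{8}$$

Fix a path $\omega=(\omega_0,\dots,\omega_{t+1})$ of distinct states, and put $x=\omega_t$, $v=\omega_{t+1}$ and $\epsilon=1/(Rw+1)$. Define a kernel in which $v$ is easier to reach from other states:
$$Q(x,\cdot)=P(x,\cdot),\qquad Q(y,\cdot)=(1-\epsilon)P(y,\cdot)+\epsilon\,\delta_v\quad(y\ne x).$$
The path $\omega$ enters $v$ only from $x$, so $Q[\omega]\le P[\omega]$.

Consider a transcript in $D_t$ whose output begins with $\omega$. It has at most $Rw$ queries, each with likelihood ratio $Q/P$ at least $1-\epsilon$. One of them has ratio at least $\epsilon n$. The transcript is therefore more likely under $Q$ by a factor of at least
$$(1-\epsilon)^{Rw}\epsilon n\ge\frac{n}{e(Rw+1)} .$$
The algorithm is also exact for $Q$, so these transcripts have total probability at most $Q[\omega]$ under $Q$. It follows that
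$$\mathbb P(D_t,\ X\text{ begins with }\omega)\le\frac{e(Rw+1)}n\,P[\omega].$$
Summing over $\omega$ gives $\mathbb P(D_t)\le e(Rw+1)/n$. Insert this in (8), and use $3+4e<14$. ∎

*Proof of Corollary 7.3.* With $\rho$ uniform, $V$ is an $(n,1,\alpha,w)$-superbasin for every $w$. So Theorem 7.2 gives the upper bound. For the lower bound, apply Theorem 4.1 with $\alpha n$ in place of $n$ and
$$w=\min\big\{T-1,\ \lfloor\sqrt{\alpha n/(28R)}\rfloor\big\}.$$
If $w=0$, use $W\ge1$. ∎

## References

[1] D. Aristoff, *Generalizing parallel replica dynamics: trajectory fragments, asynchronous computing, and PDMPs*, arXiv:1802.09444.

[2] A. S. Biswas, E. Pyne and R. Rubinfeld, *Local access to random walks*, arXiv:2102.07740.

[3] A. Das Sarma, D. Nanongkai, G. Pandurangan and P. Tetali, *Distributed random walks*, J. ACM 60 (2013).

[4] P. Diaconis and W. Fulton, *A growth model, a game, an algebra, Lagrange inversion, and characteristic classes*, Rend. Sem. Mat. Univ. Politec. Torino 49 (1991).

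[5] A. Garmon, V. Ramakrishnaiah and D. Perez, *Resource allocation for task-level speculative scientific applications: a proof of concept using Parallel Trajectory Splicing*, arXiv:2010.11792.

[6] M. Kapralov, S. Lattanzi, N. Nouri and J. Tardos, *Efficient and local parallel random walks*, arXiv:2112.00655.

[7] J. Łącki, S. Mitrović, K. Onak and P. Sankowski, *Walking randomly, massively, and efficiently*, arXiv:1907.05391.

[8] C. Le Bris, T. Lelièvre, M. Luskin and D. Perez, *A mathematical formalization of the parallel replica dynamics*, Monte Carlo Methods Appl. 18 (2012).

[9] R. Lyons, Y. Peres and O. Schramm, *Markov chain intersections and the loop-erased walk*, Ann. Inst. H. Poincaré Probab. Statist. 39 (2003); arXiv:math/0107055.

[10] R. M. Neal, *Circularly-coupled Markov chain sampling*, technical report, University of Toronto, 1999.

[11] E. Nummelin, *A splitting technique for Harris recurrent Markov chains*, Z. Wahrsch. Verw. Gebiete 43 (1978).

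[12] Y. Peres, T. Sauerwald, P. Sousi and A. Stauffer, *Intersection and mixing times for reversible chains*, Electron. J. Probab. 22 (2017).

[13] D. Perez, E. D. Cubuk, A. Waterland, E. Kaxiras and A. F. Voter, *Long-time dynamics through parallel trajectory splicing*, J. Chem. Theory Comput. 12 (2016).

[14] *ParSplice: strong exa-scaling of molecular dynamics*, arXiv:2402.03521.

[15] P. C. van Oorschot and M. J. Wiener, *Parallel collision search with cryptanalytic applications*, J. Cryptology 12 (1999).

[16] A. F. Voter, *Parallel replica method for dynamics of infrequent events*, Phys. Rev. B 57 (1998).

[17] T. Wang, P. Plecháč and D. Aristoff, *Stationary averaging for multi-scale continuous time Markov chains using parallel replica dynamics*, arXiv:1609.06363.

[18] D. B. Wilson, *Generating random spanning trees more quickly than the cover time*, Proc. 28th ACM STOC (1996).
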